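\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\wdeg}{wdeg}
\DeclareMathOperator{\Rel}{Rel}

\title{List Decoding of Symbol-Pair Reed--Solomon Codes up to Capacity\\ in Large Fixed Characteristic}
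\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study list decoding in the symbol-pair metric for the Reed--Solomon code evaluated at consecutive powers of a primitive element of $\F_q$. At rate $R$, Liu, Xing and Yuan decoded this code up to relative radius $\frac23(1-R)-o(1)$ with list size $q$. We prove that for every $\epsilon>0$ there is a constant $p_0$ such that, whenever the characteristic exceeds $p_0$, the code can be list decoded up to relative radius $1-R-\epsilon$ in deterministic time $q^{O_\epsilon(1)}$. The constant $p_0$ is not explicit, but it depends only on $\epsilon$. Earlier results for this code at this radius need a characteristic that grows linearly with the dimension. We also observe that, in every characteristic, the list size at the radius of Liu, Xing and Yuan is at most two.
\end{abstract}

\section{Introduction}

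When symbols are stored very densely, the reading device may see two neighbouring symbols at once. Cassuto and Blaum~\cite{CB} modelled this by the \emph{symbol-pair read channel}. Its output is the sequence of overlapping pairs of a codeword, and a pair counts as one error if either entry is wrong.

This paper concerns list decoding for that channel, where the decoder must return all codewords within a given number of pair errors. Over large alphabets, the largest fraction of errors that a code of rate $R$ can handle with small lists is the \emph{capacity} $1-R$. We ask whether it is reached by the classical Reed--Solomon code $RS[n,k]$ with evaluation points $1,\gamma,\dots,\gamma^{n-1}$, where $\gamma$ is primitive in $\F_q$.

\subsection*{Previous results}

Liu, Xing and Yuan~\cite{LXY} began the study of list decoding in the pair metric. They proved a Johnson-type bound, which is $1-\sqrt R-o(1)$ for $RS[n,k]$. They went beyond it for $R>1/4$ by decoding $\frac23(n-k-2)$ pair errors with list size $q$. Applying the interpolation with multiplicities of Guruswami and Rudra~\cite{GR} to the overlapping pairs raises the relative radius to $1-R^{2/3}-\epsilon$. We know of no larger radius in the literature for $RS[n,k]$ in fixed characteristic.

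A decoder for the Hamming metric also corrects pair errors, so recent work on that metric is relevant. Brakensiek, Chen, Putterman, Zhang and Zheng~\cite{BCPZZ} and Jeronimo~\cite{Jer} decoded Reed--Solomon codes over prime fields up to capacity; see also~\cite{HKS}. Later extensions, surveyed in~\cite{YZ}, allow characteristic $p=\Omega(k)$. Yuan and Zhu~\cite{YZ} obtained list size $O(1/\epsilon)$ for $RS[n,k]$ over prime fields of size $\Omega(n/\epsilon)$. In fixed characteristic, capacity has been reached with other, specially constructed evaluation points in much larger fields (see the accounts in~\cite{AGG,YZ}). For full-length codes, Alrabiah, Goyal and Guruswami~\cite{AGG} found in every fixed characteristic certain rates with superpolynomial Hamming lists just past the Johnson radius; see also Zhu~\cite{Zhu}.

\subsection*{Our results}

Our main result is Theorem~\ref{thm:main}. For each $\epsilon>0$, if the characteristic exceeds a constant $p_0(\epsilon)$, then $RS[n,k]$ can be list decoded from $n-k-\epsilon n$ pair errors in time $q^{O_\epsilon(1)}$. This holds for all $k\le n\le q-1$. In particular, it covers the primitive codes over $\F_{p^m}$ with $p>p_0(\epsilon)$ fixed and $m\to\infty$. The constants come from a compactness argument, and we do not claim capacity in the remaining characteristics, such as $2$. For all characteristics, a short Wronskian argument lowers the list size of~\cite{LXY} from $q$ to $2$ (Theorem~\ref{thm:two}).

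The decoder starts with the hidden-derivative interpolation of~\cite{BCPZZ} and ends with the root finding of~\cite{GR}. The first step yields a differential equation, which in fixed characteristic may have exponentially many solutions. The new step shows that repeated interpolation, using pair agreements, turns it into an equation among $f(X),f(\gamma X),f(\gamma^2X),\dots$ with no derivatives. A connection between differential equations and equidistribution of roots was used over prime fields in~\cite{YZ}. Our analysis also adapts the comparison of heights through Siegel's lemma (see~\cite{Hab}), the use of small points on product varieties~\cite{Ull,Zha}, and a positivity argument in the spirit of Tao's algebraic regularity lemma~\cite{Tao}. The versions needed here are proved below.

\subsection*{Organization}

Section 2 collects definitions and standard tools. Section 3 gives two bounds valid in every characteristic. Section 4 presents the decoder and proves the main theorem.

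\section{Preliminaries}

Let $\F_q$ have characteristic $p$ and primitive element $\gamma$. For $1\le k\le n\le q-1$ put
\[
RS[n,k]=\{(f(1),f(\gamma),\dots,f(\gamma^{n-1})):f\in\F_q[X],\ \deg f<k\}.
\]

\begin{defn}[Pair list decoding]
The pair vector of $\bc\in\F_q^n$ is $\pi(\bc)=((c_0,c_1),(c_1,c_2),\dots,(c_{n-1},c_0))$. A code is $(e,L)_{\sf P}$-list decodable if, for every $\mathbf y\in(\F_q^2)^n$, at most $L$ codewords $\bc$ are such that $\pi(\bc)$ differs from $\mathbf y$ in at most $e$ pairs.
\end{defn}

We do not require $\mathbf y$ to be the pair vector of a word, so this implies list decodability in the sense of~\cite{LXY}.

For tuples $\bb,\bc$ over a field, $\bb\bc$ is the tuple of all products $b_ic_j$, and $\bb^l$ is the $l$-fold product. We write $\bb\cdot\bc$ for $\sum b_ic_i$. The degree of a rational function is the degree of its numerator minus that of its denominator. The degree of a vector is the largest degree of an entry.

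\begin{defn}[Weil height]
For a nonzero tuple $\bb$ over a finite extension $E$ of $\F_q(X)$, put
\[
h(\bb)=\frac1{[E:\F_q(X)]}\sum_v\deg(v)\max_i(-v(b_i)),
\]
where $v$ runs over the places of $E$. For a field element $z$ we write $h(z)$ for $h(1,z)$.
\end{defn}

The height is nonnegative and invariant under scaling and conjugation. By Gauss's lemma, the height of the coefficient tuple of a polynomial bounds that of each factor and each root. We also use the following properties.
\begin{enumerate}
\item[(H1)] $h(\bb\bc)=h(\bb)+h(\bc)$ and $h(z^l)=l\,h(z)$ for $l\ge1$. If every entry of $\bb$ is an integer combination of entries of $\bc$, then $h(\bb)\le h(\bc)$.
\item[(H2)] For $L<p$ we have $\sum_{c=1}^Lh\big(\sum_{i=1}^Mc^{i-1}z_i\big)\ge(L-M+1)\,h(1,z_1,\dots,z_M)$.
\item[(H3)] $h(1,x,y,z)+h(x)\le h(1,x,y)+h(1,x,z)$.
\item[(H4)] The matrix $\big(h(z_i)+h(z_j)-h(1,z_i,z_j)\big)_{i,j}$ is positive semidefinite.
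\end{enumerate}
Each is checked one place at a time. For (H2), any $M$ of the forms are linearly independent over $\F_p$, so at most $M-1$ of them miss the largest pole order. For (H4), the kernel $\min(a,b)$ is positive semidefinite on $[0,\infty)$.

The height $h(V)$ of a subspace $V\subseteq\F_q(X)^M$ is the height of its Pl\"ucker coordinates. It equals $h(V^\perp)$. It is at most the sum of the heights of any basis, even a basis over the algebraic closure.

\begin{lemma}[Siegel's lemma]\label{lem:siegel}
Let $V\subseteq\F_q(X)^M$ be a subspace and $T\in GL_M(\F_q(X))$.
\begin{enumerate}
\item[(a)] $V$ has a basis of polynomial vectors whose degrees sum to $h(V)$.
\item[(b)] If $V$ has codimension $N\ge1$, there are a polynomial vector $\bc\notin V$ and a vector $\bc'\in\bc+V$ with $\deg\bc'\le-h(V)/N$. Their entries have height at most $2h(V)$.
\item[(c)] Some nonzero polynomial vector $\bc$ satisfies $\deg(\bc T)\le\deg(\det T)/M$.
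\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (c) express the existence of minimal bases and of row-reduced forms~\cite{For}. The maximal minors of a minimal basis are coprime, and their largest degree is $h(V)$. For (b), let the rows of $G$ be a minimal basis of $V^\perp$. Some row $i$ has degree $d_i\ge h(V)/N$. Cramer's rule and a B\'ezout identity for the minors give a polynomial solution of $G\bc=\be_i$ of degree at most $2h(V)$. Cramer's rule for a single minor of degree $h(V)$ gives a solution $\bc'$ of degree at most $-d_i$.
\end{proof}

\begin{lemma}[see \cite{GR}]\label{lem:roots}
Let $P\in\F_q[X][Y_0,\dots,Y_B]$ be nonzero, of degree at most $B<q$ in the $Y_j$. At most $Bq^B$ polynomials $f$ of degree less than $q-1$ satisfy $P(f(X),\dots,f(\gamma^BX))=0$. They can be found deterministically in time polynomial in $q^B$ and $\deg_XP$.
\end{lemma}
\begin{proof}
Divide out all factors of the irreducible polynomial $X^{q-1}-\gamma$ and reduce modulo it. Since $f(\gamma X)\equiv f^q$, the residue of $f$ is a root of the nonzero polynomial $P(Y,Y^q,\dots,Y^{q^B})$. Apply Berlekamp's algorithm.
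\end{proof}

Finally, we use a standard computational fact. In a \emph{fixed} number of variables over $\F_q$, one can compute generators of the minimal primes over an ideal, and Gr\"obner bases, deterministically in time polynomial in $q$, the number of given generators and their degrees. This follows from the decomposition algorithm of Chistov and Grigoriev~\cite{Chi,Gri} and the degree bounds for Gr\"obner bases~\cite{Dub}. Clearing denominators gives the same over $\F_q(X)$.

\section{Bounds on list decoding in every characteristic}

\subsection{An upper bound on the radius}

\begin{prop}\label{prop:upper}
For $1\le j<k$, if $RS[n,k]$ is $(n-k+j+1,L)_{\sf P}$-list decodable, then $L\ge q^j$.
\end{prop}
\begin{proof}
There are $q^j$ messages vanishing at $1,\gamma,\dots,\gamma^{k-j-1}$, and each has at least $k-j-1$ zero pairs.
\end{proof}

Thus lists are exponential at every fixed relative radius above $1-R$.

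\subsection{The radius for list size two}

The next proof uses the folded Wronskian~\cite{GK}, as Srivastava~\cite{Sri} and Chen and Zhang~\cite{CZ} did for folded Reed--Solomon codes.

\begin{theorem}\label{thm:two}
For $2\le k\le n\le q-1$ and $e<\frac23(n-k+1)$, the code $RS[n,k]$ is $(e,2)_{\sf P}$-list decodable.
\end{theorem}
\begin{proof}
Suppose three distinct messages $f_0,f_1,f_2$ each have at most $e$ errors. For $0\le i\le n-2$, let $N_i$ of them match the $i$th received pair. Then
\begin{equation}\label{eq:three}
\sum_i(N_i-1)\ge2(n-1)-3e>2k-4.
\end{equation}
Put $g_j=f_j-f_0$. If $g_1,g_2$ are proportional, then $N_i\ge2$ forces $g_1(\gamma^i)=g_1(\gamma^{i+1})=0$. This happens for at most $k-2$ indices, contradicting~\eqref{eq:three}.

Otherwise let $\Delta=g_1(X)g_2(\gamma X)-g_2(X)g_1(\gamma X)$. Passing to a basis of the span with two distinct degrees shows that $\Delta\ne0$ and $\deg\Delta\le2k-3$. Also $\Delta(0)=0$. The underlying $2\times2$ matrix has corank at least $N_i-1$ at $\gamma^i$, so $\Delta$ vanishes there to at least that order. This again contradicts~\eqref{eq:three}.
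\end{proof}

\section{List decoding of Reed--Solomon codes up to capacity}

We first describe the idea. Think of $f$ as a generic member of the list. The derivatives of $f(X)$ and those of $f(\gamma X)$ generate two fields of the same finite transcendence degree. If one is algebraic over the other, we obtain an equation to which Lemma~\ref{lem:roots} applies. If not, we can vary either polynomial while holding the other fixed. By the minimum distance, two versions of the same polynomial have error sets whose union has size at least $n-k$. We transfer this bound to the error sets of $f(X)$ and $f(\gamma X)$, whose union is the set of pair errors. The varied objects are only algebraic functions, so we count errors by heights.

\subsection{The algorithm}

Fix $\epsilon\in(0,1)$. Assume $n\ge2$ and $e:=\lfloor n-k-\epsilon n\rfloor\ge0$. Discard the last received pair. Put $U=\prod_{i=0}^{n-2}(X-\gamma^i)$, and choose $w_0,w_1$ of degree less than $n-1$ such that the $i$th received pair is $(w_0(\gamma^i),w_1(\gamma^i))$. Let $\mL$ be the set of messages with at most $e$ errors among these $n-1$ pairs.

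Let $\mD=\F_q(X)[Y_{j,i}:j\in\mathbb Z,\ i\ge0]$. It has a derivation $\partial$ and a commuting automorphism $\sigma$, both $\F_q$-linear, given by
\[
\partial X=X,\qquad\partial Y_{j,i}=Y_{j,i+1},\qquad\sigma X=\gamma X,\qquad\sigma Y_{j,i}=Y_{j+1,i}.
\]
For $Q=\sum c_\alpha Y^\alpha\in\mD$, let $Q[f]$ be the result of substituting $Y_{j,i}=\partial^i\sigma^jf$. Put $\wdeg Q=\max_\alpha(\deg c_\alpha+(k-1)|\alpha|)$. Note that $\partial$ does not increase $\wdeg$. For $j=0,1$ put $Z_j=(Y_{j,0}-w_j)/U$, and define
\[
\mA=\F_q[X][Y_{0,i},Y_{1,i}:i\ge0],\qquad
\mB=\F_q[X][\partial^iZ_0,\partial^iZ_1:i\ge0],\qquad
\mR_m=\mB\cap U^{-m}\mA.
\]
Then $\mA=\mR_0\subseteq\mR_1\subseteq\cdots$ and $\mR_m\mR_{m'}\subseteq\mR_{m+m'}$. Moreover $\partial^{s-1}Z_j\in\mR_s$ and $\wdeg\partial^{s-1}Z_j\le0$.

\begin{lemma}\label{lem:cert}
Let $f\in\mL$, $Q\in\mR_m$ and $Q'\in\mD$. If $\wdeg Q'<-me$ and $Q[f]=Q'[f]$, then $Q[f]=0$.
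\end{lemma}
\begin{proof}
Since $Q\in\mB$, the finite poles of $Q[f]$ lie at error positions. Since $U^mQ\in\mA$, they have order at most $m$. So the denominator has degree at most $me$, whereas $\deg Q[f]<-me$.
\end{proof}

Let $\mD_B$ be the subring involving only the $Y_{j,i}$ with $|j|,i\le B$. For a prime ideal $\fq\subset\mD_B$, let $C_B(\fq)$ consist of all $Q\in\mD_B$ for which there are $m\le B$ and $Q'\in\mD_B$ with
\[
Q\in\mR_m,\quad Q-Q'\in\fq,\quad\wdeg Q'<-me,\quad\deg_YQ,\ \deg_YQ'\le B,\quad\deg_X(U^mQ)\le Bn.
\]
The decoder builds a tree of prime ideals. The root, at level $1$, is the zero ideal of $\mD_1$. The children of a node $\fq$ at level $B$ are the minimal primes of $\mD_{B+1}$ over
\[
\fq\cup\partial\fq\cup\sigma\fq\cup\sigma^{-1}\fq\cup C_B(\fq).
\]

\begin{lemma}\label{lem:tree}
Every $f\in\mL$ is a zero of some node at each level. For fixed $B$, the first $B$ levels can be computed deterministically in time $q^{O_B(1)}$.
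\end{lemma}
\begin{proof}
The kernel of $Q\mapsto Q[f]$ is prime and stable under $\partial$ and $\sigma^{\pm1}$. If it contains $\fq$, it contains $C_B(\fq)$ by Lemma~\ref{lem:cert}, and hence it contains a child of $\fq$.

For the running time, it remains to compute $C_B(\fq)$. Fix $m$ and regard the $O_B(n)$ coefficients of $U^mQ$ as unknowns over $\F_q$. The condition $Q\in\mB$ says that $U^m$ divides the coefficients of $U^mQ$ written in the variables $\partial^iZ_j$. This is a linear condition. Let $\mathcal O_\infty$ be the valuation ring of rational functions of degree at most $0$. The existence of $Q'$ says that, modulo $\fq$, the polynomial $Q$ lies in the $\mathcal O_\infty$-span of the elements $X^{-me-1-(k-1)|\alpha|}Y^\alpha$ with $|\alpha|\le B$. A subset of these elements with determinant of largest degree is an $\mathcal O_\infty$-basis of that span. The coordinates of $Q$ in this basis must have degree at most $0$, which is again a linear system of polynomial size.
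\end{proof}

The heart of the paper is the following statement, proved in Sections 4.2--4.5.

\begin{prop}\label{prop:stop}
There is an integer $B=B(\epsilon)$ such that, if $p>B$ and $n>B$, every node at level $B$ contains a nonzero polynomial in $Y_{0,0},Y_{1,0},\dots,Y_{B,0}$ of degree at most $B$.
\end{prop}

The first equation comes from a form of the interpolation step of~\cite{BCPZZ}. We include a proof.

\begin{lemma}\label{lem:ode}
There are positive integers $r,m$, depending only on $\epsilon$, and a nonzero $Q\in\mR_m$ in the variables $Y_{0,0},\dots,Y_{0,r-1}$, with $\deg_YQ\le2m$ and $\wdeg Q\le-m(e+\epsilon n/2)$.
\end{lemma}
\begin{proof}
Put $\eta=\epsilon/10$ and $\lambda=\sum_{i\le r}1/i$. Choose $r$ so that $2/(\eta\lambda)^2<1/2$ and $\exp(-\eta\lambda/2)<\eta/2$. Give $Y_{0,i}$ and $\partial^iZ_0$ weight $i+1$. Let $N(W)\sim W^r/(r!)^2$ be the number of monomials of weight at most $W$ in the $r$ variables. Take $W$ large, and put $D=W\lambda/(r+1)$ and $m=\lfloor(1-2\eta)D\rfloor$.

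As $W\to\infty$, the degree of a random such monomial, divided by $W$, converges in distribution to $\sum\xi_i/i$, where $\xi$ is uniform on $\{\xi\in\mathbb R_{\ge0}^r:\sum\xi_i\le1\}$. The $\xi_i$ have mean $1/(r+1)$, variance less than $1/(r+1)^2$, and negative covariances. By Chebyshev's inequality, at least half of the monomials have degree in $[(1-\eta)D,(1+\eta)D]$. Let $P$ be a combination of these, with coefficients in $\F_q[X]$ of degree at most $\eta mn$. This gives at least $\eta mnN(W)/2$ unknowns.

Substitute $Y_{0,i}=\partial^i(w_0+UZ_0)$, which is $U\partial^iZ_0$ plus terms of lower weight. A term of the expansion that uses fewer than $m$ factors $U\partial^iZ_0$ has weight at most $W-\eta D$. So $Q=P/U^m$ lies in $\mB$ once we impose at most $mnN(W-\eta D)$ linear conditions. The ratio $N(W-\eta D)/N(W)$ tends to $(1-\eta\lambda/(r+1))^r<\eta/2$, so a nonzero solution exists. Finally, $(1+\eta)D\le(1+4\eta)m$ for large $W$. Hence $\wdeg P\le m(k-1+5\eta n)\le m(n-1-e-\epsilon n/2)$.
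\end{proof}

\subsection{Passing to characteristic zero}

Suppose Proposition~\ref{prop:stop} is false. Then for each $\nu\ge1$ there is a decoding instance with $p_\nu,n_\nu>\nu$, and a branch $\fq_{\nu,1}\subseteq\dots\subseteq\fq_{\nu,\nu}$ of its tree whose last node violates the conclusion for $B=\nu$. Fix a nonprincipal ultrafilter on the indices $\nu$. Limits over $\nu$ and the words ``almost all'' refer to it.

Let $K$ consist of the sequences $c_\nu\in\F_{q_\nu}(X)$ with $\lim h(c_\nu)/n_\nu<\infty$, identified when they agree for almost all $\nu$. This is a field of characteristic zero on which $\partial$ and $\sigma^{\pm1}$ act. Let $O\subset K$ be the subring of polynomial sequences; its fraction field is $K$. Over $K$, the symbols $h$, $\deg$ and $\wdeg$ denote the limits of the corresponding quantities divided by $n_\nu$. Put
\[
R=\lim k_\nu/n_\nu,\qquad\tau=\lim e_\nu/n_\nu,\qquad\text{so that}\quad R+\tau\le1-\epsilon.
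\]
The elements $U$ and $\xi=(X^{k_\nu-1})_\nu$ satisfy $h(U)=\deg U=1$ and $h(\xi)=\deg\xi=R$.

Take the algebraic closure $\overline K$ inside the ultraproduct of the fields $\overline{\F_{q_\nu}(X)}$. By the bound for roots, the limit $h$ is finite on $\overline K$. By the bound for factors, an irreducible polynomial over $K$ is irreducible for almost all $\nu$, so $h$ is invariant under $\mathrm{Gal}(\overline K/K)$. Properties (H1)--(H4) hold on $\overline K$, with $L$ arbitrary in (H2). Lemma~\ref{lem:siegel} holds over $K$ with polynomial vectors taken in $O^M$, since the vectors it produces have entries of height $O(n_\nu)$.

Write $K[Y]$ for the polynomial ring in all $Y_{j,i}$. For $Q\in K[Y]$, the statement $Q\in\mR_m$ means that this holds for almost all $\nu$. Let $\fp$ consist of those $Q$ for which, for some fixed $B$, we have $Q_\nu\in\fq_{\nu,B}$ for almost all $\nu$. By the construction of the trees, $\fp$ is a prime ideal, it is stable under $\partial$ and $\sigma^{\pm1}$, and
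\begin{equation}\label{eq:closed}
Q\in\mR_m,\quad\wdeg Q'<-m\tau,\quad Q-Q'\in\fp\qquad\Longrightarrow\qquad Q\in\fp.
\end{equation}
Indeed, these hypotheses put $Q_\nu$ in $C_B(\fq_{\nu,B})$ for a large fixed $B$ and almost all $\nu$.

In the fraction field of $K[Y]/\fp$, let $f_j$ be the image of $Y_{j,0}$. By our choice of branches,
\begin{equation}\label{eq:indep}
f_0,f_1,f_2,\dots\ \text{ are algebraically independent over }K.
\end{equation}
We shall contradict this. For $j=0,1$ put
\[
u_j=(f_j-w_j)/U,\qquad\Sigma_j=\{\partial^if_j:i\ge0\},\qquad\ba_{j,s}=(1,f_j,\dots,\partial^sf_j),\qquad F_j=K(\Sigma_j).
\]
By Lemma~\ref{lem:ode} and~\eqref{eq:closed}, $f_0$ satisfies a nonzero differential equation over $K$. Choose one of least order, and then of least degree in the top derivative. Its partial derivative in that variable does not vanish at $f_0$, as the characteristic is zero. Differentiating the equation therefore shows that $F_0=K(\ba_{0,s})$ for large $s$. The same holds for $F_1=\sigma F_0$, and the two fields have the same transcendence degree over $K$. Let $F=F_0F_1$, and let $d$ be its transcendence degree.

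\subsection{Comparison of heights}

Let $E$ be a finitely generated extension of $K$. For a nonzero tuple $\bb\in E^M$, write $\spn\bb$ for its $K$-span and $\Rel(\bb)=\{\bc\in K^M:\bc\cdot\bb=0\}$.

\begin{defn}[Heights and gauges]
A real function $H$ on nonzero tuples over $E$ is a \emph{height on $E$} if the following holds. Given a finitely generated $K$-subalgebra $A\subseteq E$, finitely many nonzero tuples $\bb$ over $A$, and $\eta>0$, some $K$-homomorphism $\phi:A\to\overline K$ satisfies $\phi(\bb)\ne0$ and $|h(\phi(\bb))-H(\bb)|<\eta$ for all these tuples.

A real function $\beta$ on nonzero tuples is a \emph{gauge} if:
\begin{enumerate}
\item[(G1)] $\beta(\bb)\le\beta(\bc)$ whenever every entry of $\bb$ is an integer combination of entries of $\bc$;
\item[(G2)] $\beta(\bb\bc)\le\beta(\bb)+\beta(\bc)$;
\item[(G3)] $h(\Rel(\bb))\le\beta(\bb)\dim\spn\bb$.
\end{enumerate}
\end{defn}

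We again write $H(z)=H(1,z)$. A height agrees with $h$ on $K$ and inherits (H1)--(H4). In particular,
\begin{equation}\label{eq:sup}
H(1,z_1,\dots,z_M)=\sup_{\bc\in\mathbb Z^M}H(\bc\cdot\bz).
\end{equation}
Restrictions of heights are heights, and so are finite pointwise limits along ultrafilters.

For a nonzero tuple $\bb$ over $F$, define
\[
\beta_0(\bb)=\inf\big(m\tau+\max_i\wdeg Q_i\big).
\]
The infimum is over $m\ge0$ and tuples $(Q_i)$ in $\mR_m$ whose image in $F$ is a nonzero multiple of $\bb$. Such tuples exist by clearing denominators. The definition gives
\begin{equation}\label{eq:beta}
\beta_0(\xi,\ba_{0,s},\ba_{1,s})\le R,\qquad\beta_0(1,u_0,u_1)\le\tau,\qquad\beta_0(1,\partial^{s-1}u_j)\le s\tau,
\end{equation}
where the first tuple is a concatenation.

\begin{lemma}\label{lem:gauge}
The function $\beta_0$ is a gauge on $F$, and every height is a gauge.
\end{lemma}
\begin{proof}
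Only (G3) needs proof. Put $V=\Rel(\bb)$ and $N=\dim\spn\bb$. Take $(Q_i)$ as in the definition of $\beta_0$, and $\bc,\bc'$ from Lemma~\ref{lem:siegel}(b). Then $\sum c_iQ_i$ lies in $\mR_m\setminus\fp$ and is congruent to $\sum c_i'Q_i$ modulo $\fp$. By~\eqref{eq:closed}, $\max_i\wdeg Q_i-h(V)/N\ge-m\tau$, as required.

For a height $H$, consider all nonzero specializations $\phi(\bb)$ of height less than $H(\bb)+\eta$. Their span is Galois stable, so it is defined over $K$. It is orthogonal to $V$. It is not orthogonal to any $\bc\in K^M\setminus V$, because we may include $1/(\bc\cdot\bb)$ in $A$. So these vectors contain a basis of $V^\perp$ over $\overline K$, and $h(V)\le N(H(\bb)+\eta)$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $E/K$ have transcendence degree at most $d'$, with a height $H$ and a gauge $\beta$. Let $M$ be a positive integer with $\theta:=(1+1/M)^{d'}<2$. If $z$ is a quotient of two elements of $\spn\bb$, then
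\[
H(z)\le MH(\bb)+\frac{\theta}{2-\theta}\big(M\beta(\bb)+\beta(1,z)\big).
\]
\end{lemma}
\begin{proof}
Let $l$ be large. Choose a basis $\bc$ of $\spn{\bb^{Ml}}$ among the entries of $\bb^{Ml}$, and let $N$ be its size. Put $N_+=\dim\spn{\bc,z^l\bc}$. Multiplying by the $l$th power of the denominator of $z$ gives $N_+\le\dim\spn{\bb^{(M+1)l}}$. The Hilbert function $l\mapsto\dim\spn{\bb^l}$ is eventually a polynomial of degree at most $d'$. Hence $\limsup N_+/N\le\theta$.

The space $\Rel(\bc,z^l\bc)$ has dimension $2N-N_+>0$. By (G1)--(G3) and Lemma~\ref{lem:siegel}(a), it contains a nonzero vector $(\bg,\bg')$ of height at most
\[
\frac{N_+}{2N-N_+}\,l\,\big(M\beta(\bb)+\beta(1,z)\big).
\]
Since $\bc$ is independent, $\bg'\cdot\bc\ne0$ and $z^l=-(\bg\cdot\bc)/(\bg'\cdot\bc)$. So $lH(z)\le h(\bg,\bg')+MlH(\bb)$. Divide by $l$ and let $l\to\infty$.
\end{proof}

\begin{defn}[Domination]
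For $\Sigma\subseteq E$, let $K[\Sigma]_D$ be the span of the products of at most $D$ elements of $\Sigma$. For $z\in K(\Sigma)$, let $\delta_z(l)$ be the least $D$ such that $y,yz,\dots,yz^l\in K[\Sigma]_D$ for some $y\ne0$. We call $z$ \emph{$\Sigma$-dominated} if $\delta_z(l)=o(l)$. A gauge $\beta$ is \emph{bounded on $\Sigma$} if $\beta(1,\ba)$ is bounded as $\ba$ ranges over all finite tuples from $\Sigma$.
\end{defn}

The function $\delta_z$ is subadditive, so $\delta_z(l)/l$ converges. Both $\delta_{z+z'}$ and $\delta_{zz'}$ are at most $\delta_z+\delta_{z'}$, and $\delta_{1/z}=\delta_z$. Thus the dominated elements form a field containing $K$.

\begin{lemma}\label{lem:unique}
Let a height $H$ and a gauge $\beta$ both be bounded on $\Sigma$. If the entries of $\bz$ are $\Sigma$-dominated, then $H(1,\bz)\le\beta(1,\bz)$. In particular, all heights bounded on $\Sigma$ take the same value at $(1,\bz)$.
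\end{lemma}
\begin{proof}
By~\eqref{eq:sup} and (G1), it suffices to treat one element $z$. Apply Lemma~\ref{lem:compare} to $z^l$ with $\bb=(1,\ba)^{\delta_z(l)}$, for a suitable tuple $\ba$ from $\Sigma$. Both $H(\bb)$ and $\beta(\bb)$ are $o(l)$. Divide by $l$, let $l\to\infty$, and then let $M\to\infty$.
\end{proof}

\subsection{The gap to capacity forces domination}

\begin{lemma}\label{lem:dom}
For $j=0,1$, every element of $F_j$ is $\Sigma_j$-dominated.
\end{lemma}
\begin{proof}
We drop the index $j$. The spaces $K[\Sigma]_D$ are stable under $\partial$, and Leibniz's rule gives
\[
b!\,y^2(\partial z)^b=\sum_{i=0}^b(-1)^{b-i}\binom bi(yz^{b-i})\,\partial^b(yz^i).
\]
Hence $\delta_{\partial z}\le2\delta_z$, and it suffices to show that $f$ is dominated. Suppose instead that $\lim\delta_f(l)/l>1/\Lambda$ for a positive integer $\Lambda$. We shall construct an element that violates~\eqref{eq:closed}.

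Put $\eta=\epsilon/4$. Choose an integer $M>1+28/\epsilon$ with $(1+2/M)(1+1/M)^d<1+\eta$. Put
\[
L=\Lambda M^2,\qquad S=\spn{1,f},\qquad J=\spn{1,f,\partial f,\dots,\partial^{ML}f}.
\]
A product of subspaces means the span of the products. Let $\psi(D)$ be the dimension of the $K(f)$-span of $J^D$. It is eventually a polynomial of degree at most $d$.

\smallskip\noindent\emph{Step 1: a dimension bound.} We claim that for $D\ge1$ and $l\ge0$,
\begin{equation}\label{eq:dim}
\dim_KJ^DS^l\le(l+\Lambda D)\psi(D).
\end{equation}
Put $V=J^DS^l$ and $\varphi(l)=\dim V$. No $y\ne0$ satisfies $yS^{l+\Lambda D}\subseteq V$. Otherwise iteration would give $y^iS^{l+i\Lambda D}\subseteq J^{iD}S^l$, and so $\delta_f(i\Lambda D)\le iD+l$ for all $i$, contrary to the choice of $\Lambda$.

Let $V_c=\{y:yS^c\subseteq V\}$. Then $V_{c+1}$ is the kernel of the map $V_c\to VS/V$ given by $y\mapsto yf^{c+1}$. Since $V_0=V$ and $V_{l+\Lambda D}=0$, we get $\varphi(l)\le(l+\Lambda D)(\varphi(l+1)-\varphi(l))$. So $\varphi(l)/(l+\Lambda D)$ is nondecreasing in $l$. Writing $J^D$ in a $K(f)$-basis with a common denominator shows that $\varphi(l)\le l\psi(D)+O(1)$. This proves~\eqref{eq:dim}.

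\smallskip\noindent\emph{Step 2: many relations.} Let $t$ be large, and put $D=Mt$ and $\ell=Lt$. Choose a basis $\bb$ of the $K(f)$-span of $J^D$ consisting of monomials of degree at most $D$ in the generators of $J$. Put $\bc=\bb\,(1,f,\dots,f^{\ell-1})$. As $f$ is transcendental, the $N=\ell\psi(D)$ entries of $\bc$ are independent over $K$. They lie in $O[\Sigma]$, and $\beta_0(\bc)\le2\ell$.

For $1\le i<M$ put $z_i=(\partial^{iL-1}u)^t\in J^t$. Then $\beta_0(1,z_i)\le i\ell\tau$ by~\eqref{eq:beta}. By~\eqref{eq:dim} and the choice of $M$,
\[
N_i:=\dim\spn{\bc,z_i\bc}\le(\ell+\Lambda(D+t))\,\psi(D+t)\le(1+\eta)N.
\]
By (G3) and Lemma~\ref{lem:siegel}(a), the space $\Rel(\bc,z_i\bc)$ has a basis of $2N-N_i$ vectors $(\bg,\bg')$ over $O$, of total degree at most $N_i(2\ell+i\ell\tau)$. The vectors $\bg'$ are independent. For each of them, $y=\bg'\cdot\bc$ satisfies $y,yz_i\in O[\Sigma]$.

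\smallskip\noindent\emph{Step 3: these elements also clear the poles of $u^{i\ell}$.} Put $s=iL$ and $v=U^s\partial^{s-1}u\in O[\Sigma]$. Modulo $U$ we have
\[
v\equiv(-1)^{s-1}(s-1)!\,(\partial U)^{s-1}(f-w).
\]
The roots of each $U_\nu$ are simple and nonzero, so the coefficient of $f-w$ is invertible in $O/UO$. Thus $f-w$ lies in the ideal $(U,v)$ of $O[\Sigma]$, and $(f-w)^{st}\in(U^{(s-1)t},v^t)$. Dividing by $U^{(s-1)t}$ gives $U^tu^{i\ell}\in O[\Sigma]+z_iO[\Sigma]$. Therefore $U^tyu^{i\ell}\in O[\Sigma]$ for each $y$ from Step 2.

Complete the vectors $U^t\bg'$ to a nonsingular $N\times N$ matrix $T_i$, using $N_i-N\le\eta N$ rows equal to $U^{i\ell}$ times a standard unit vector. For every row $\mathbf r$ of $T_i$, the element $u^{i\ell}(\mathbf r\cdot\bc)$ lies in $O[\Sigma]$. Moreover
\[
\deg\det T_i\le N_i(2\ell+i\ell\tau)+Nt+\eta Ni\ell\le N\ell\big(5+i(\tau+2\eta)\big).
\]
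Let $T_0$ be the identity matrix.

\smallskip\noindent\emph{Step 4: a determinant of negative degree.} The $MN$ elements $\xi^{-D-l}bf^l$, with $b$ an entry of $\bb$ and $0\le l<M\ell$, are independent over $K$. Each is the image of a polynomial with $\wdeg\le0$. Let $T$ be the square matrix expressing the elements $u^{i\ell}(\mathbf r\cdot\bc)$, for $0\le i<M$, in this basis. As a polynomial in $f$, the element $u^{i\ell}$ has degree $i\ell$ and leading coefficient $U^{-i\ell}$. So $T$ is the product of $\mathrm{diag}(T_0,\dots,T_{M-1})$ and a triangular matrix whose diagonal entries are $U^{-i\ell}\xi^{D+l}$ for $i\ell\le l<(i+1)\ell$. Hence $T$ is nonsingular, and
\[
\deg\det T\le N\ell\sum_{i=0}^{M-1}\big(7+i(\tau+2\eta+R-1)\big)\le N\ell\sum_{i=0}^{M-1}(7-i\epsilon/2)<0.
\]
By Lemma~\ref{lem:siegel}(c), some nonzero $O$-combination of the rows of $T$ has negative degree. It represents a nonzero element of $O[\Sigma]$ that is also the image of a polynomial with $\wdeg<0$. This contradicts~\eqref{eq:closed} with $m=0$.
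\end{proof}

\subsection{Varying one polynomial at a time}

Let $G_j$ be the algebraic closure of $F_j$ in $F$. As the characteristic is zero, $F/G_j$ is a regular extension.

Consider a finite tree $\Gamma$ with at least one edge, whose vertices are properly coloured by $0$ and $1$. Take one copy of $F$ for each edge. Form their tensor product over $K$, and identify the copies of $G_j$ that meet at each vertex of colour $j$. Call the resulting ring $A_\Gamma$. Attaching a leaf at a vertex of colour $j$ replaces $A_\Gamma$ by $A_\Gamma\otimes_{G_j}F$. By regularity, $A_\Gamma$ is a domain, and it contains the ring of each subtree. Let $E_\Gamma$ be its fraction field.

A vertex $x$ of colour $j$ carries copies $F_x,\Sigma_x,\ba_{x,s},f_x,u_x$ of the objects with index $j$. Call a height on $E_\Gamma$ \emph{tame} if it is bounded on every $\Sigma_x$.

\begin{lemma}\label{lem:extend}
Let $E'/E$ be finitely generated, with transcendence basis $\bt$. Every height $H$ on $E$ extends to a height on $E'$ with $H(t_i)=0$ for all $i$.
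\end{lemma}
\begin{proof}
Let $A'\subseteq E'$ be a finitely generated $K$-algebra. Its elements are integral over $A[\bt,1/g]$ for some finitely generated $A\subseteq E$ and some nonzero $g\in A[\bt]$. We may enlarge $A$ freely. Choose $\phi:A\to\overline K$ with $\phi(g)\ne0$ that approximates $H$ on prescribed tuples. Send $\bt$ to an integer point where $\phi(g)$ does not vanish, and extend $\phi$ to $A'$ by integrality.

Now take the limit of $h\circ\phi$ along an ultrafilter, as $A'$ and the set of prescribed tuples grow and the error tends to zero. Each $z\in E'$ is a root of a fixed nonzero polynomial over $E[\bt]$. The bound for roots shows that $h(\phi(z))$ is eventually bounded, so the limit is finite. Integers have height zero, which gives $H(t_i)=0$.
\end{proof}

\begin{lemma}\label{lem:tame}
Every $E_\Gamma$ has a tame height.
\end{lemma}
\begin{proof}
We extend $h$ from $K$ to $F_0$, then to $F$, and then across one new leaf at a time. Each step is modelled on an extension $F'F_j/F'$, where $F'=K$ in the first step and $F'=F_{1-j}$ afterwards. A transcendence basis of $F'F_j/F'$ is also one of the new field over the old field.

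Fix $s$ with $F_j=K(\ba)$, where $\ba=\ba_{j,s}$. Apply Noether normalization to the graded $F'$-algebra $\bigoplus_lF'\spn{\ba^l}$. Generic linear forms work, so we may take them with integer coefficients. We obtain a tuple $\bv$ of integer combinations of entries of $\ba$, an integer $l$, and a tuple $\bz$ over $F'$, such that the $v_i/v_0$ with $i\ge1$ form a transcendence basis and $\spn{\ba^{l+1}}\subseteq\spn{\bz\bv\ba^l}$. Since $1$ is an entry of $\ba$, iteration gives
\[
\spn{\ba^i}\subseteq\spn{\bz^i\bv^i\ba^l}\qquad(i\ge1).
\]
By Lemma~\ref{lem:extend}, the height constructed so far has an extension $H_s$ with $H_s(\bv)=0$.

There are $y_i\ne0$ and tuples $\bc_i$ over $F'$ with $y_i\spn{\bz^i}\subseteq\spn{\bc_i}$, such that $H_s(\bc_i)$ and $\beta_0(\bc_i)$ are $o(i)$. This is trivial for $F'=K$. Otherwise it follows from Lemma~\ref{lem:dom}, because both the old height and $\beta_0$ are bounded on $\Sigma_{1-j}$.

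Let $z$ be an integer combination of entries of $\ba$. Then $y_i$ and $y_iz^i$ lie in the span of $\bb=\bc_i\bv^i\ba^l$. Here $H_s(\bb)=o(i)$ and $\beta_0(\bb)\le i+o(i)$, while $\beta_0(1,z^i)\le i$. Apply Lemma~\ref{lem:compare} in $F'F_j$ to $z^i$, with $M=3d$, so that $\theta<3/2$. Letting $i\to\infty$ gives $H_s(z)\le9d+3$. By~\eqref{eq:sup},
\[
H_s(\ba_{j,s})\le9d+3.
\]
This bound does not depend on $s$. Every element of the new field is a rational expression in old elements and a fixed $\ba_{j,s_0}$. So the limit of $H_s$ along a nonprincipal ultrafilter is finite. It extends the old height and is bounded on the new copy of $\Sigma_j$.
\end{proof}

\begin{lemma}\label{lem:colour}
Let $H$ be a tame height on $E_\Gamma$, and let $x\ne y$ be vertices of colours $i,j$. Then $H(1,u_x,u_y)$ is a number $\rho_{ij}$ depending only on $i$ and $j$. Moreover $2\rho_{01}\ge\rho_{00}+\rho_{11}$.
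\end{lemma}
\begin{proof}
Fix $s$ with $F_j=K(\ba_{j,s})$ for both $j$. Suppose $x$ has colour $i$ and $y$ is at distance $l\ge1$ from it. The polynomial relations over $K$ among the entries of $\ba_{x,s}$ and $\ba_{y,s}$ form a prime ideal $\fr_{i,l}$. It depends only on $i$ and $l$, and it determines the field $F_xF_y$ together with the embeddings of $F_x$ and $F_y$. Apply Lemmas~\ref{lem:unique} and~\ref{lem:dom} in this field with $\Sigma=\Sigma_x\cup\Sigma_y$. They show that $\fr_{i,l}$ determines $H(1,u_x,u_y)$, whatever $\Gamma$ and $H$ are. Likewise $H(u_x)$ depends only on $i$, and it is at most $\tau\le1$ by~\eqref{eq:beta}. We may therefore define
\[
\kappa_i(l)=H(u_x)+H(u_y)-H(1,u_x,u_y).
\]

Fold a path of length $l+2$ onto a path of length $l$, sending its last three edges to the last edge. This preserves colours and endpoints, and it induces a homomorphism between the rings of the two paths. Hence $\fr_{i,l+2}\subseteq\fr_{i,l}$. A descending chain of primes in a polynomial ring in finitely many variables stabilizes. So for all large $l$,
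\begin{equation}\label{eq:kappa}
\kappa_i(l)=\kappa_i(l+2)\qquad(i=0,1).
\end{equation}

We prove~\eqref{eq:kappa} for all $l\ge1$ by downward induction. Assume it for all larger values. Take a vertex $x$ of colour $i$. Attach to it $M$ paths of length $l$, with ends $y_a$, and $M$ paths of length $l+2$, with ends $y_a'$. All these ends have the same colour $j$. By Lemma~\ref{lem:tame} and (H4), we can assign to each vertex $v$ a real vector $\be_v$ of norm at most $1$, so that inner products between distinct vertices are given by $\kappa$. Put $\mathbf d_a=\be_{y_a}-\be_{y_a'}$. For $a\ne b$, the induction hypothesis gives
\[
\mathbf d_a\cdot\mathbf d_b=\kappa_j(2l)-2\kappa_j(2l+2)+\kappa_j(2l+4)=0.
\]
Therefore
\[
M\,|\kappa_i(l)-\kappa_i(l+2)|=\Big|\be_x\cdot\sum_a\mathbf d_a\Big|\le2\sqrt M.
\]
Letting $M\to\infty$ proves~\eqref{eq:kappa}. So $\kappa$ takes a value $\kappa_{ij}$ depending only on the two colours, and the first assertion follows.

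Finally, take a tree with $M$ vertices of each colour. The sum of the vectors of colour $0$ minus the sum of those of colour $1$ has squared norm $M^2(\kappa_{00}+\kappa_{11}-2\kappa_{01})+O(M)$. Thus $\kappa_{00}+\kappa_{11}\ge2\kappa_{01}$, which is the stated inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stop}]
Suppose first that $f_j$ is algebraic over $F_{1-j}$ for some $j\in\{0,1\}$. The field $F_{1-j}$ is stable under $\partial$ and has characteristic zero, so all derivatives of $f_j$ are algebraic over it too. Since $F_0$ and $F_1$ have the same transcendence degree, $F$ is algebraic over both. Applying $\sigma$ repeatedly shows that $f_0,f_1,f_2,\dots$ are all algebraic over $F_0$. This contradicts~\eqref{eq:indep}.

Hence $f_j\notin G_{1-j}$ for both $j$. Take a path of length two whose ends $x,y$ have colour $j$, with a tame height $H$. In $F\otimes_{G_{1-j}}F$ we have $f_x=f_j\otimes1\ne1\otimes f_j=f_y$. Lemmas~\ref{lem:unique} and~\ref{lem:dom} and~\eqref{eq:beta} give $H(1,\xi,f_x)\le R$, and likewise for $y$. By (H1) and (H3),
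\[
H(f_x-f_y)\le H(1,\xi,f_x,f_y)\le2R-h(\xi)=R.
\]
Since $U=(f_x-f_y)/(u_x-u_y)$, it follows that
\[
1=h(U)\le R+H(u_x-u_y)\le R+\rho_{jj}.
\]
On a single edge, the same two lemmas and~\eqref{eq:beta} give $\rho_{01}\le\beta_0(1,u_0,u_1)\le\tau$. Lemma~\ref{lem:colour} now yields
\[
\tau\ge\rho_{01}\ge\tfrac12(\rho_{00}+\rho_{11})\ge1-R.
\]
This contradicts $R+\tau\le1-\epsilon$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there are constants $p_0$ and $C$, depending only on $\epsilon$, with the following property. If $\F_q$ has characteristic $p>p_0$ and $1\le k\le n\le q-1$, then $RS[n,k]$ is $(n-k-\epsilon n,\,q^C)_{\sf P}$-list decodable. The list can be computed deterministically in time $q^C$.
\end{theorem}
\begin{proof}
We may assume that the radius is nonnegative. Take $B$ from Proposition~\ref{prop:stop} and put $p_0=B$. If $n\le B$, try all $q^k\le q^B$ messages.

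Otherwise compute the nodes at level $B$, in time $q^{O_B(1)}$, by Lemma~\ref{lem:tree}. In each node, use linear algebra to find a nonzero polynomial of degree at most $B$ in $Y_{0,0},\dots,Y_{B,0}$. One exists by Proposition~\ref{prop:stop}. By Lemma~\ref{lem:tree}, every $f\in\mL$ satisfies one of the resulting equations. Since $B<p\le q$, Lemma~\ref{lem:roots} finds all their solutions, $q^{O_B(1)}$ in total. Output the messages among them that lie within the required radius.
\end{proof}

\begin{rmk}
When $q$ is polynomial in $n$, the list size and running time are polynomial in $n$. By Proposition~\ref{prop:upper}, the limiting radius $1-R$ cannot be increased. We do not know whether Theorem~\ref{thm:main} holds without the condition $p>p_0(\epsilon)$. The proof uses the common agreements of $f(X)$ and $f(\gamma X)$, so it does not give the corresponding statement in the Hamming metric.
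\end{rmk}

\end{document}
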